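# Polynomial-time evaluation of the Parisi formula at and near $T=0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix an Ising mixed $p$-spin model with finitely many interaction orders and with rational coefficients and field. We prove that $n$ binary digits of its limiting free energy can be computed deterministically in time polynomial in $n$. The bound is uniform over a bounded interval of temperatures containing $T=0$. In particular, the ground-state energy of the Sherrington–Kirkpatrick model is a polynomial-time computable number. The order function is obtained with the same accuracy in $L^1$. No assumption is made on the type of replica symmetry breaking. The proof rests on a structure theorem: on each dyadic scale, the Parisi minimizer is uniformly within $O(2^{-d})$ of a piecewise polynomial of degree $d$ with $d^{O(1)}$ pieces.

## I. Introduction

The Parisi formula [1,2] expresses the free energy of the Sherrington–Kirkpatrick (SK) model, and of its mixed $p$-spin relatives, as a minimum over order functions. It is called an exact solution, but the minimizer is not explicit. One may therefore ask whether it determines the free energy as effectively as a good series determines $\pi$: can $n$ digits be produced at a cost polynomial in $n$? The test case is the SK ground-state energy, which also governs Max-Cut on sparse random graphs [3].

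Two numerical routes have been followed. The first uses a finite number $\kappa$ of steps of replica symmetry breaking (RSB). Schmidt and Oppermann [4] reached $\kappa=200$ at $T=0$ and extrapolated to the value $0.763\,166\,726\,566\,547$. Their data indicate an error of order $\kappa^{-4}$, so the cost grows exponentially with the number of digits. They also observed that the continuous equations become singular at $T=0$, and asked for a closed formulation that can be solved there directly. The second route discretizes the continuous theory, by spectral methods [5] or by convex optimization on a grid [6]. To our knowledge, no scheme has been proved to reach accuracy $\varepsilon$ at a cost below a power of $1/\varepsilon$. Algorithms that optimize the SK Hamiltonian commonly take the Parisi minimizer as an oracle; see [7].

A faster method needs information on the minimizer. It is smooth on intervals contained in its support [8]. Recent preprints determine that support for the SK model and for the pure $p$-spin models [9]. For general mixtures, arbitrarily many atoms can occur [10], and we know of no general result that excludes infinitely many gaps.

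In the present work we give a polynomial-time algorithm for every fixed finite mixture with rational data, on any bounded temperature range including $T=0$. Phase boundaries need no special treatment. The main new ingredient is a Rolle-type argument which shows that many gaps in a short interval can enclose only exponentially little mass. The second ingredient is a norm in which the condition number of the Parisi functional is only polylogarithmic in $1/T$.

Section II fixes notation and Section III states the results. Section IV derives scaling bounds that are uniform in $T$. Section V controls the gaps, Section VI treats the curvature of the functional, and Section VII constructs the algorithm.

## II. The Parisi functional at and near $T=0$

Let $\xi(q)=\sum_{p=2}^{p_0}c_pq^p$ with rational $c_p\ge0$, and choose the energy unit so that $\xi'(1)=1$. The SK model is $\xi=q^2/2$. Let $H_N$ be the centered Gaussian field on $\{\pm1\}^N$ with covariance $N\xi(\sigma\cdot\sigma'/N)$, and let $h$ be rational. With $\beta=1/T$, put
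$$F(T)=\lim_{N\to\infty}\frac TN\,\mathbb E\log\sum_\sigma e^{\beta(H_N(\sigma)+h\sum_i\sigma_i)},\qquad F(0)=\lim_{T\downarrow0}F(T).$$
This is minus the free energy of [4], and $F(0)$ is the limiting maximum energy per spin. Clearly $0\le F(T)-F(0)\le T\log2$.

We use the time $t=\xi'(q)\in[0,1]$ and write $q=\theta(t)$. For bounded measurable $\gamma\ge0$, let
$$\Phi_t+\tfrac12\Phi_{xx}+\tfrac12\gamma(t)\Phi_x^2=0,\qquad\Phi(1,x)=T\log2\cosh\beta x,$$
$$P(\gamma)=\Phi(0,h)-\frac12\int_0^1\theta\gamma\,dt .\tag{1}$$
By [2], $F(T)$ is the minimum of $P$ over nondecreasing right-continuous $\gamma$ with $0\le\gamma\le\beta$. The functional is strictly convex [11], and we call its minimizer $\gamma^*=\gamma^*_T$. The Parisi measure is $T\,d\gamma^*$, in the variable $t$. For the SK model, $\gamma^*$ is the inverse of the order function $q(a,T)$ of [4]. We show in Section VII D that $\gamma^*_T$ converges in $L^1$ as $T\downarrow0$. The limit $\gamma_0^*$ minimizes the zero-temperature functional of [12], whose terminal condition is $|x|$.

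We recall the standard calculus [8,11,13]. The function $\Phi$ is even, convex and smooth in $x$, and it depends smoothly on $\gamma\in L^\infty$. Put $m=\Phi_x\in(-1,1)$ and $\chi=\Phi_{xx}$. Let
$$dX=\gamma m\,dt+dW,\qquad X_0=h,\qquad\mathcal L=\partial_t+\tfrac12\partial_x^2+\gamma m\,\partial_x .$$
Write $\langle f\rangle=\mathbb Ef(t,X_t)$, $\Gamma=\langle m^2\rangle$ and $D=1-\Gamma$. Then $\mathcal Lm=0$, $\mathcal L\chi=-\gamma\chi^2$, and
$$\Gamma'=\langle\chi^2\rangle,\qquad\langle\chi\rangle'=-\gamma\Gamma',\qquad\Gamma''=\langle\chi_x^2\rangle-2\gamma\langle\chi^3\rangle,\tag{2}$$
$$P'(\gamma)[\eta]=\frac12\int_0^1(\Gamma-\theta)\eta\,dt.\tag{3}$$
For every bounded progressively measurable $u$,
$$\Phi(0,h)\ge\mathbb E\,\Phi\Big(1,h+W_1+\int_0^1\gamma u\Big)-\frac12\int_0^1\gamma\,\mathbb Eu^2,\tag{4}$$
with equality for $u_t=m(t,X_t)$.

## III. Results

Fix $\xi$ and $h$ as above, and fix $T_0\ge1$.

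**Theorem 1.** *There is a deterministic Turing machine which, given $n\ge1$ and a rational $T\in[0,T_0]$, returns*

1. *a rational number within $2^{-n}$ of $F(T)$;*
2. *a nondecreasing piecewise polynomial $\gamma$ with $\|\gamma-\gamma_T^*\|_{L^1}\le2^{-n}$.*

*Its running time is polynomial in $n$ and in the bit length of $T$.*

The machine and the polynomial may depend on $\xi,h,T_0$. For the second result, define the *cells* $I_j=[1-2^{-j},1-2^{-j-1})$, $j\ge0$.

**Theorem 2.** *There is $C=C(\xi,h,T_0)$ with the following property. For all $T\in[0,T_0]$, $j\ge0$ and $d\ge2$, the cell $I_j$ can be cut into at most $d^C$ intervals. In the interior of each, $2^{-j/2}\gamma^*_T$ is uniformly within $C2^{-d}$ of a polynomial of degree at most $d$.*

Large jumps can occur only at the cuts. Hence, at fixed $T>0$, the Parisi measure has at most $(\log1/\varepsilon)^{O(1)}$ atoms of mass larger than $\varepsilon$, as $\varepsilon\to0$.

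From now on, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $\xi,h,T_0$. The symbol $\Lambda$ denotes a quantity $C\log^C(2+\beta)$, which may change from line to line. Until Section VII D we assume $0<T\le T_0$.

## IV. Scaling bounds

The relevant length scale is $\ell(t)=(1-t+T^2)^{1/2}$. Our first lemma gives the upper half of the scaling law proposed by Pankov [14]. For the SK model with full support, endpoint bounds also appear in [7].

**Lemma 1.** *Let $0\le\gamma\le\beta$ be nondecreasing, let $t\ge\frac12$, and let $\rho$ be the density of $|X_t|$. For $0\le x'\le x$,*
$$\rho(x)\sqrt{1-m(t,x)^2}\lesssim\rho(x')\sqrt{1-m(t,x')^2}.\tag{5}$$
*Moreover, $\gamma^*(t)\lesssim(1-t)^{-1/2}$ on $[0,1)$.*

*Proof.* By Itô's formula,
$$\chi(t,x)=\mathbb E\Big[\beta(1-m(1,X_1)^2)+\int_t^1\gamma\chi^2\,\Big|\,X_t=x\Big]\ge\gamma(t)(1-m(t,x)^2).\tag{6}$$
Hence $e^{\gamma(t)\Phi}\sqrt{1-m^2}$ is nonincreasing for $x\ge0$.

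Suppose first that $\gamma$ is a step function. Where $\gamma$ is constant, the transition density of $X$ from $(r,x)$ to $(t,y)$ is
$$\frac{e^{-(y-x)^2/2(t-r)}}{\sqrt{2\pi(t-r)}}\;e^{\gamma(\Phi(t,y)-\Phi(r,x))}.\tag{7}$$
So $R=\rho e^{-\gamma\Phi}$ follows the reflected heat flow between jumps. At a jump it is multiplied by the nonincreasing function $e^{-\Delta\gamma\,\Phi}$.

Let $p_t$ be the density of $|h+W_t|$. The reflected heat kernel is totally positive of order two, so both operations preserve the property that $R/p_t$ is nonincreasing. Thus $\rho\sqrt{1-m^2}/p_t$ is nonincreasing. This passes to general $\gamma$ by approximation. Since $p_t(x)\le e^{h^2/2t}p_t(x')$, we obtain (5).

Use $m\in[0,1)$ as a coordinate on the half-line. By (5) and (6),
$$\gamma^2D\le\gamma\int\rho\,dm\lesssim\gamma\int_{m\le1/2}\rho\,dm\lesssim\int\rho\chi\,dm=\Gamma'.\tag{8}$$

Now take $\gamma=\gamma^*$, and complete $d\gamma^*$ to a measure of mass $\beta$ by atoms at $0$ and $1$. By (3), moving mass from $s$ to $s'$ changes $P$ at the rate $\frac12(G(s')-G(s))$, where
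$$G(t)=\int_t^1(\Gamma-\theta).$$
So $G$ is minimal on the support. At support points in $(0,1)$ we have $\Gamma=\theta$ and $\Gamma'\le\theta'$. Since $1-\theta\asymp1-t$, (8) gives the bound at support points in $[\frac12,1)$.

Finally, (4) with $u\equiv\pm1$ gives $\frac12\int(1-\theta)\gamma^*\le P(\gamma^*)\le P(0)\lesssim1$. Hence $\gamma^*(\frac12)\lesssim1$. The bound at all other points follows because $\gamma^*$ is monotone and is constant off the support. ∎

Fix an integer $K$, independent of $T$, such that $\gamma^*\le\bar\gamma$, where
$$\bar\gamma=\min\{\beta,K2^{\lfloor j/2\rfloor}\}\quad\text{on }I_j.$$
Then $\bar\gamma\lesssim1/\ell$. Let $\mathcal G$ be the set of nondecreasing $\gamma$ with $0\le\gamma\le\bar\gamma$, and put $V=(1-m^2)^{3/4}$.

**Lemma 2.** *(a) For measurable $\gamma$ with $0\le\gamma\le\bar\gamma+1$, and for $k\ge1$,*
$$1-m^2\lesssim e^{-|x|/\ell},\qquad|\partial_x^km|\le(Ck^2/\ell)^k\,V.\tag{9}$$
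*(b) For $\gamma\in\mathcal G$ and $k=1,2,3$,*
$$\langle V\rangle\asymp D,\qquad\langle\chi^k\rangle\asymp D\ell^{-k}.\tag{10}$$
*Moreover, $D\asymp1$ on $[0,\frac12]$, and $D\asymp\mathbb P(|X_t|\le c_1\ell)$ on $[\frac12,1]$ for a constant $c_1>0$.*

*Proof.* (a) For $x\ge0$ we have $m(t,x)=\mathbb E[\tanh\beta X_1\mid X_t=x]$. Paths that hit zero contribute nothing, by symmetry. On the remaining paths the drift is nonnegative. Therefore
$$m(t,x)\ge\mathbb E\tanh\beta(x+W_{1-t}).\tag{11}$$
Since $1-\tanh\beta y\le2e^{-y/\ell}$, the first bound follows.

We next show that $m(t,\cdot)$ extends holomorphically, with $|m|\le2$, to a strip of width $c\ell(t)$. Let $\tau=c\ell(t)^2$. If $t+\tau\le1$, solve
$$\tilde m_t+\tfrac12\tilde m_{xx}+(\tfrac12\gamma\tilde m^2+\alpha\tilde m)_x=0$$
backward from the data $m(t+\tau,\cdot)$. The Duhamel map is a contraction on the ball of radius $2$ in $L^\infty$, for complex $\alpha$ with $|\alpha|\sqrt\tau$ small. The solution is holomorphic in $\alpha$. For real $\alpha$ it equals $m(t,x+\alpha\tau)$ at time $t$, which gives the extension. If $t+\tau>1$, then $\ell\asymp T$. We use the same contraction with $\alpha=0$ and the terminal data $\tanh\beta(x+z)$, $|z|\le T/2$.

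Now let $x\ge0$, $f=1-m(t,\cdot)$ and $r=\ell f(x)^{1/4k}$. The function $f$ is positive and decreasing. By Cauchy's estimates, its Taylor polynomial at $x$ of degree $4k-1$ is bounded by $C^kf(x)$ on $[x,x+r]$. Markov's inequality gives $|f^{(k)}(x)|\le(Ck^2/r)^kf(x)$. This is the second bound.

(b) By (11), $\chi(t,0)\gtrsim1/\ell$. Together with (9), this gives $\chi\asymp1/\ell$ and $|m|\le\frac12$ for $|x|\le c_1\ell$. For $t\ge\frac12$, (5) and (9) yield
$$\langle V\rangle\lesssim\mathbb P(|X_t|\le c_1\ell)+\ell\inf_{[0,c_1\ell]}\rho\lesssim\mathbb P(|X_t|\le c_1\ell)\lesssim D\le\langle V\rangle.$$
This proves (10) for $t\ge\frac12$. On $[0,\frac12]$ the drift is bounded, so $D(\frac12)\gtrsim1$. Both $D$ and $\langle\chi\rangle$ are nonincreasing, and $\langle\chi^k\rangle\ge\langle\chi\rangle^k$. This settles $t\le\frac12$. ∎

In particular $-D'\asymp D/\ell^2$. Thus $D$ changes by a bounded factor whenever $\ell$ does, and
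$$D\gtrsim\ell^C\qquad(\gamma\in\mathcal G).\tag{12}$$

We must also isolate a possible singularity of $\theta$ at $t=0$. If $h=0$ and $\xi''(0)>0$, put $t_*=0$. If $h\ne0$, then $\Gamma\ge m(0,h)^2\gtrsim1$ by (11). If $h=0=\xi''(0)$, then $\Gamma\lesssim t$ near zero, while $\theta(t)/t\to\infty$. In these last two cases there is a dyadic $t_*\in(0,\frac14]$, independent of $T$, such that $\Gamma\neq\theta$ on $(0,t_*)$. In every case $\gamma^*$ is constant on $(0,t_*)$, and $\theta$ is analytic in a neighborhood of $[t_*,1]$.

The algorithm releases the scales one at a time. For $b\in[\frac12,1]$ define
$$\mathcal A_b=\{\gamma\in\mathcal G:\ \gamma\text{ is constant on }(0,t_*),\ \gamma=\bar\gamma\text{ on }[b,1)\}.$$
These convex sets increase with $b$. Let $\gamma_b$ minimize $P$ on $\mathcal A_b$, so that $\gamma_1=\gamma^*$.

**Lemma 3.** *Let $\gamma=\gamma_b$.*

*(a) Let $I$ be the interior of $I_j\cap[t_*,b]$. Every point of $I\cap\operatorname{supp}d\gamma$ minimizes $G$ over $I$.*

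*(b) $D\gtrsim\ell^2$ on $[0,b]$.*

*Proof.* Moving mass within $I$ preserves the constraints, which proves (a).

Moving mass to the right within $(t_*,b)$ is also allowed. Hence $G'(a)\ge0$ at any support point $a\in[\frac12,b)$. This means that $D(a)\ge1-\theta(a)$.

Let $t\in[\frac12,b)$ with $1-t\ge T^2$. Let $a$ be the last support point in $[\frac12,t]$, or $a=\frac12$ if there is none. Then $D(a)\gtrsim\ell(a)^2$. If $t-a\le\ell(a)^2/2$, then $D(t)\asymp D(a)$ and we are done.

Otherwise we use (7) on $(a,t)$, where $\gamma\lesssim1/\ell(a)$. We have $\Phi\ge0$, and $\Phi(a,x)\lesssim\ell(a)$ for $|x|\le c_1\ell(a)$. So the transition density is $\gtrsim1/\ell(a)$ for $|x|,|y|\le c_1\ell(a)$. By Lemma 2(b),
$$D(t)\gtrsim D(a)\,\ell(t)/\ell(a)\gtrsim\ell(t)^2.$$
On the remaining ranges, $t\le\frac12$ and $1-t<T^2$, the functions $\ell$ and $D$ change by bounded factors. ∎

For $\gamma^*$, the point $1$ is not in the support, because $G'(1)>0$. Support points in $[\frac12,1)$ satisfy $1-\theta=D\gtrsim T^2$. We can therefore fix an integer $J\ge2$ such that
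$$2^{-J}\asymp T^2,\qquad\gamma^*=\beta\ \text{ on }[b_*,1),\qquad b_*=1-2^{-J}.$$
Thus $\gamma^*=\gamma_{b_*}$ and $J\le\Lambda$. For $j\le J$ we have $\ell\asymp\ell_j:=2^{-j/2}$ on $I_j$. We write $D_j=D(1-2^{-j})$.

## V. Recursion technique for arbitrarily many gaps

**Proposition 4.** *The conclusion of Theorem 2 holds for $\gamma_b$, uniformly in $T\in(0,T_0]$ and $b\in[\frac12,b_*]$.*

It suffices to consider the interval $I$ of Lemma 3(a), with $j<J$, and even $d$. Throughout this section we measure $x$ in units of $\ell_j$, $t$ in units of $\ell_j^2$, and $\gamma$ in units of $1/\ell_j$. The Parisi equation keeps its form. Put $[f]=\langle f\rangle/D_j$ and $\vartheta=\theta/D_j$. By Lemma 3(b), $|\vartheta^{(k)}|\le C^kk!$ for $k\ge1$.

### A. The recursion

Define
$$g=\frac{[\chi_x^2]-\vartheta''}{2[\chi^3]},\qquad y=g-\gamma.$$
By (2), $G'''$ is a negative multiple of $y$. The identity $\gamma=g$ on intervals of the support is known [8]. We need derivatives of $g$ that remain meaningful when $\gamma$ has many jumps.

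Let $U_k=\partial_x^km/k!$ for $k\ge1$. Differentiating the Parisi equation gives
$$\partial_xU_k=(k+1)U_{k+1},\qquad\mathcal LU_k=-\gamma\sum_{i=1}^k(k+1-i)\,U_iU_{k+1-i}.\tag{13}$$
Consider formal products of the following variables:

- $[U_{k_1}\cdots U_{k_r}]$, of weight $k_1+\dots+k_r$;
- $\vartheta^{(k)}/k!$, of weight $k\ge2$;
- $1/[U_1^3]$, of weight $1$.

By (9) and (10), a product of weight $w$ is bounded by $(Cw^2)^w$. By (13), differentiation in time acts on such products as $\mathcal D_0+\gamma\mathcal D_1$, for two formal derivations $\mathcal D_0,\mathcal D_1$. Each of them sends a product of weight $w$ to a combination of products of weight at most $w+6$. The absolute values of the coefficients sum to at most $Cw^2$.

Set
$$g_0=g,\qquad g_{k+1}=(\mathcal D_0+g\mathcal D_1)g_k,\qquad r_k=-\mathcal D_1g_k.$$
These are Lipschitz functions of time, and $g_k$ has weight at most $11k+5$. Hence, with $L=d^{A}$ for a large constant $A$,
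$$g_k'=g_{k+1}+r_ky\ \text{ a.e.},\qquad|g_k|,|r_k|\le L^{k+1}\qquad(0\le k\le d+1).\tag{14}$$

### B. A Rolle lemma

Let $B\subset I$ be an open interval of length at most $\delta=1/(8L)$. Put $\Sigma=B\cap\operatorname{supp}d\gamma$. A *gap* is a component of $B\setminus\Sigma$ with both endpoints in $\Sigma$.

Every gap contains a point $z$ with
$$y(z)=0,\qquad g_1(z)\le0.\tag{15}$$
Indeed, Lemma 3(a) gives $G'=0$ and $G''\ge0$ at both endpoints. Either $G''$ vanishes on the gap, or it is negative somewhere. In the first case $y\equiv0$ on the gap. In the second, $y$ is positive at some point and negative at a later one. In both cases there is $z$ with $y(z)=0$ and $y'(z)\le0$, and $y'(z)=g_1(z)$. We mark one such point in each gap.

**Lemma 5.** *If $z_0<z_2<\dots<z_d$ are $d/2+1$ marked points, then $\gamma(z_d)-\gamma(z_0)\lesssim2^{-d}$.*

*Proof.* For odd $i$, let $z_i$ maximize $g_1$ on $[z_{i-1},z_{i+1}]$. With $E=\exp(-\int r_0)$ we have
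$$d(Ey)=E\,(g_1\,dt-d\gamma).$$
The function $E$ varies by a factor less than $2$ on $B$. The function $y$ vanishes at $z_{i\pm1}$, and $d\gamma$ has positive mass between these points. So $g_1(z_i)>0$, and $z_i$ is an interior point. Integrating from either end gives
$$\sup_{[z_{i-1},z_{i+1}]}|y|\le2\delta\,g_1(z_i),\qquad\gamma(z_{i+1})-\gamma(z_{i-1})\le2(z_{i+1}-z_{i-1})\,g_1(z_i).\tag{16}$$

Solving the triangular system (14) gives
$$g_1(t)=p(t)+\int_{z_0}^t\frac{(t-s)^{d-1}}{(d-1)!}g_{d+1}(s)\,ds+\int_{z_0}^t\mathcal K_s(t)\,y(s)\,ds,\tag{17}$$
where $\deg p<d$ and
$$\mathcal K_s(t)=\sum_{k=1}^dr_k(s)\frac{(t-s)^{k-1}}{(k-1)!}.$$
We apply to (17) the divided difference $[z_0,\dots,z_d]f=\sum_ic_if(z_i)$. Its coefficients alternate in sign, and $|c_i|\ge\delta^{-d}$. By (15), the left side has absolute value
$$M=\sum_i|c_i|\,|g_1(z_i)|.$$
The polynomial contributes zero. The first integral contributes at most $L^{d+2}/d!$.

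The difficulty in the last term is that the nodes may cluster on many scales. Let $\Theta=\mathbf 1_{(s,\infty)}$ with $s\in(z_i,z_{i+1})$, and put $a_i=[z_0,\dots,z_d]\Theta$. Let $Z$ be a set of nodes whose extreme points satisfy $z_-<s<z_+$. Then
$$(z_+-z_-)\,[Z]\Theta=[Z\setminus z_-]\Theta-[Z\setminus z_+]\Theta .$$
By induction, $[Z]\Theta$ has the sign $(-1)^{r-1}$, where $r$ is the number of nodes to the right of $s$. The two terms on the right never cancel. This has two consequences.

First, the $a_i$ alternate in sign. Since $c_i=a_{i-1}-a_i$, we get $|c_i|=|a_{i-1}|+|a_i|$ for $0<i<d$.

Second, $|[z_k,\dots,z_d]\Theta|\le\delta^k|a_i|$ for $k<d$. For $k\le i+1$ this follows from the recursion, and for $i+1\le k<d$ the left side is zero.

Since $\deg\mathcal K_s<d$, the Leibniz rule for divided differences gives
$$\big|[z_0,\dots,z_d](\mathcal K_s\Theta)\big|\le|a_i|\sum_{k<d}\frac{\delta^k}{k!}\sup_B|\mathcal K_s^{(k)}|\le|a_i|\,L^2e^{2\delta L}\le2L^2|a_i|.$$
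By (16), the last term of (17) therefore contributes at most
$$4L^2\delta^2\sum_{i\text{ odd}}|c_i|\,g_1(z_i)\le M/16.$$
Hence $M\le2L^{d+2}/d!$, and $g_1(z_i)\le2L^28^{-d}/d!$ for odd $i$. Summing the second inequality of (16) completes the proof. ∎

### C. Proof of Proposition 4

Cut $I$ into $O(L)$ intervals $B$ as above. Off $\Sigma$, the function $\gamma$ is locally constant. On a nondegenerate interval contained in $\Sigma$, the function $G$ is constant. There $y=0$ and $\gamma^{(k)}=g_k$. By (14), a Taylor polynomial of degree $d$ approximates $\gamma$ on such an interval within $L^{d+2}\delta^{d+1}/(d+1)!\lesssim2^{-d}$.

If $B$ has at most $d/2$ gaps, then $\Sigma$ consists of at most $d/2+1$ intervals or points, and we are done.

Otherwise, any two marked points lie in the span of some $d/2+1$ marked points. By Lemma 5, $\gamma$ is constant up to $C2^{-d}$ between the infimum and the supremum of all marked points. Neither of the two remaining parts of $B$ contains a gap. So each meets $\Sigma$ in at most one interval or point. ∎

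## VI. Curvature of the functional

Write $\psi_\gamma(t)=\int_t^1\gamma$. This is a concave function for $\gamma\in\mathcal G$. For a variation $\eta$ of $\gamma$, write $\psi=\int_t^1\eta$.

Let $\mathcal H$ be the space of $L^2$ functions that vanish on $[b_*,1]$. Let $\mathcal H_b$ be the subspace of those that are affine on $[0,t_*]$ and vanish on $[b,1]$. With $\Omega_j=I_j\cup I_{j+1}$, define
$$\|\psi\|_\gamma^2=\sum_{j<J}w_j\min_{c\in\mathbb R}\int_{\Omega_j}(\psi-c)^2dt,\qquad w_j=D_j\ell_j^{-3}.\tag{18}$$
This is a Hilbert norm on $\mathcal H$. By (12), it is equivalent to the $L^2$ norm up to factors $(2+\beta)^C$.

**Proposition 6.** *Let $\gamma\in\mathcal G$ and let $\eta$ be bounded. For every $j<J$,*
$$P''(\gamma)[\eta,\eta]\gtrsim w_j\min_c\int_{\Omega_j}(\psi-c)^2.\tag{19}$$
*If $\psi\in\mathcal H_{b_*}$, then*
$$\Lambda^{-1}\|\psi\|_\gamma^2\le P''(\gamma)[\eta,\eta]\le\Lambda\|\psi\|_\gamma^2 .\tag{20}$$

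Curvature estimates near $t=0$ for the SK model were obtained in [15]. Our lower bound uses the martingale form of (4), as in [16], together with a time change.

*Proof of the lower bounds.* By continuity we may assume $\inf\gamma>0$. Let $\alpha$ be Lipschitz and supported in $\overline{\Omega_j}$. For small $\varepsilon$, put $\varsigma(t)=t+\varepsilon\alpha(t)$ and $\tilde\gamma=\gamma+\varepsilon\eta$.

Apply (4) to $\tilde\gamma$, with the Brownian motion $\tilde W_{\varsigma(t)}=\int_0^t\sqrt{\varsigma'}\,dW$ and the control $u_{\varsigma(t)}=m(t,X_t)$. Bound $\Phi(1,\cdot)$ below by its tangent at $X_1$. Since $m(t,X_t)$ is a martingale with $dm=\chi\,dW$, we obtain
$$\tilde\Phi(0,h)-\Phi(0,h)\ge\int(\sqrt{\varsigma'}-1)\langle\chi\rangle+\frac12\int\big(\tilde\gamma(\varsigma)\varsigma'-\gamma\big)\Gamma .$$
Subtract $\frac\varepsilon2\int\eta\Gamma$ and integrate by parts. This gives
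$$\frac{\varepsilon^2}2P''[\eta,\eta]+o(\varepsilon^2)\ge\int(\sqrt{\varsigma'}-1)\langle\chi\rangle+\frac12\int\big(\psi_{\tilde\gamma}\circ\varsigma-\psi_{\tilde\gamma}\big)\Gamma'.$$
The terms of order $\varepsilon$ cancel, because $\langle\chi\rangle'=-\gamma\Gamma'$. Monotonicity of $\gamma$ gives
$$\int|\psi_\gamma\circ\varsigma-\psi_\gamma+\varepsilon\alpha\gamma|\le2\varepsilon^2\|\alpha\|_\infty^2\sup_{\Omega_j}\gamma .$$
Therefore
$$P''[\eta,\eta]\ge-\int(\alpha\Gamma')'\psi-\frac14\int(\alpha')^2\langle\chi\rangle-2\|\alpha\|_\infty^2\sup_{\Omega_j}\Gamma'\,\sup_{\Omega_j}\gamma.\tag{21}$$

Let $\psi_0$ be $\psi$ minus its mean on $\Omega_j$. Choose $\alpha$ so that $(\alpha\Gamma')'=-\lambda w_j\psi_0$ on $\Omega_j$. By Lemma 2, $\Gamma'\asymp D_j\ell_j^{-2}$ and $|\Gamma''|\lesssim D_j\ell_j^{-4}$ there. Hence
$$\|\alpha\|_\infty+\ell_j\|\alpha'\|_2\lesssim\lambda\|\psi_0\|_{L^2(\Omega_j)}.$$
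The right side of (21) is then at least $(\lambda-C\lambda^2)w_j\|\psi_0\|^2_{L^2(\Omega_j)}$. A small constant $\lambda$ gives (19). Averaging over $j$ gives the lower bound in (20).

*Proof of the upper bound.* We proceed in three steps.

*Step 1: smoothing.* Let $Q_{r,t}$ be the transition operator of $X$. Let $f$ be either $1-m(t,\cdot)^2$ or $\ell(t)^2\chi(t,\cdot)^2$. We claim that, for $r\le t$ and $i\le2$,
$$\ell(r)^i|\partial_x^iQ_{r,t}f|\lesssim1,\qquad\ell(r)^i\,\mathbb E|\partial_x^iQ_{r,t}f(X_r)|\le\Lambda D(t).\tag{22}$$
Put $\varphi(s)=(1-2(s-r)/\ell(r)^2)_+$. Girsanov's theorem gives
$$Q_{r,t}f(x+z)=\mathbb E_x\Big[f(X_t+z\varphi(t))\exp\Big(\int_r^t\mathsf b\,dW-\frac12\int_r^t\mathsf b^2\Big)\Big],$$
where $\mathsf b=\gamma\,(m(s,X+z\varphi)-m(s,X))-z\varphi'$.

The process $\mathsf b$ is supported on a time interval of length at most $\ell(r)^2/2$. It satisfies $|\partial_z^i\mathsf b|\lesssim\ell(r)^{-1-i}$ for $i=1,2$. By (9), $\ell(t)^i|\partial_x^if|\lesssim V$. Differentiating at $z=0$ bounds $\ell(r)^i|\partial_x^iQ_{r,t}f(x)|$ by $C\,\mathbb E_x[V(t,X_t)Z]$, where $Z\ge0$ has uniformly exponential tails. This gives the first bound in (22). For the second, truncate $Z$ at $C\log(2+\beta)$ and use (10) and (12).

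*Step 2: local variations.* Let $\eta$ be supported in $\Omega=[t_1,t_2]$, the closure of $I_0$ or of some $\Omega_j$. In this step $\ell$ and $D$ denote their values at $t_1$. Put $\nu=\ell^{-1}\|\psi\|_{L^2(\Omega)}$. Assume that $|\psi(t_1)|\lesssim\nu$ or that $t_1=h=0$. We show that
$$P''[\eta,\eta]\le\Lambda\nu^2D/\ell.\tag{23}$$

The first variation $v$ of $\Phi$ solves $\mathcal Lv=-\frac12\eta m^2$ with $v(1,\cdot)=0$. A second differentiation gives
$$P''[\eta,\eta]=\int_0^1\langle\gamma v_x^2+2\eta mv_x\rangle\,dt.\tag{24}$$
Write $v=\frac12\psi m^2+u$. Then $\mathcal Lu=-\frac12\psi\chi^2$, so that
$$u(r,\cdot)=\frac12\int_r^{t_2}\psi(t)\,Q_{r,t}\chi^2\,dt .$$
On $\Omega$, (22) gives $\ell^i|\partial_x^iu|\lesssim\nu$ and $\ell^i\langle|\partial_x^iu|\rangle\le\Lambda D\nu$ for $i\le2$. Since $v_x=\psi m\chi+u_x$, the integral of $\gamma\langle v_x^2\rangle$ over $\Omega$ satisfies (23).

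For $r<t_1$ we have
$$v(r,\cdot)=\tfrac12\psi(t_1)-\tfrac12\psi(t_1)\,Q_{r,t_1}(1-m^2)+\tfrac12\int_\Omega\psi(t)\,Q_{r,t}\chi^2dt.$$
So $\langle v_x^2\rangle\le\Lambda\nu^2D/\ell(r)^2$ by (22). Since $\int_0^{t_1}\gamma(r)\ell(r)^{-2}dr\lesssim1/\ell$, this part also satisfies (23).

It remains to bound the cross term in (24). Put $A_1=\langle m^2\chi\rangle$ and $A_2=\langle mu_x\rangle$. After integration by parts, the cross term equals
$$\psi(t_1)^2A_1(t_1)+2\psi(t_1)A_2(t_1)+\int_\Omega(\psi^2A_1'+2\psi A_2').$$
Itô's formula gives
$$A_1'=\langle\chi^3+2m\chi\chi_x-\gamma m^2\chi^2\rangle,\qquad A_2'=\langle\chi u_{xx}-\gamma m\chi u_x-\psi m\chi\chi_x\rangle.$$
Thus $|A_1|+\ell^2|A_1'|\lesssim D/\ell$ and $|A_2|+\ell^2|A_2'|\le\Lambda(\nu+|\psi|)D/\ell$. The boundary terms vanish if $t_1=h=0$, because $m(0,0)=0$. This proves (23).

*Step 3: decomposition.* Let $\zeta_j$ equal $1$ up to the midpoint of $I_j$, equal $0$ after $I_j$, and be linear in between. Let $\bar\psi_j$ be the mean of $\psi$ on $I_j$, and put $\phi_j=\zeta_j(\psi-\bar\psi_j)$. Then
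$$\psi=\phi_J=\phi_0+\sum_{j<J}(\phi_{j+1}-\phi_j).$$
The term $\phi_{j+1}-\phi_j$ is constant up to the midpoint of $I_j$ and vanishes after $\Omega_j$. Its $L^2(\Omega_j)$ norm is $\lesssim\min_c\|\psi-c\|_{L^2(\Omega_j)}$. The term $\phi_0$ is affine on $[0,t_*]$, and $t_*>0$ if $h\ne0$. So Step 2 applies to every term. Since $P''\ge0$, the Cauchy–Schwarz inequality gives (20), at the cost of a factor $J+1$. ∎

The weights in (18) depend on $\gamma$. The next lemma shows that they are stable.

**Lemma 7.** *There are $\Lambda_0,\Lambda_1$ of the form $\Lambda$ such that the following hold for $\frac12\le b\le b'\le b_*$.*

*(a) Let $\gamma,\gamma'\in\mathcal A_b$ satisfy $\|\psi_{\gamma'}-\psi_\gamma\|^2_\gamma\le D_\gamma(b)\ell(b)/\Lambda_0$. Then $D_{\gamma'}\asymp D_\gamma$ on $[0,b]$. In particular, the two norms are equivalent on $\mathcal H_b$.*

*(b) If $b'-b\le\ell(b)^2/\Lambda_1^2$, then*
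$$\|\psi_{\gamma_{b'}}-\psi_{\gamma_b}\|_{\gamma_b}^2\le\Lambda_1(b'-b)\ell(b).$$

*Proof.* (a) By (3), $P''[\eta,\eta']=\frac12\int(\partial_\eta\Gamma)\,\eta'$. Let $\eta'$ tend to a point mass at $t\in[\frac12,b]$. Its primitive tends to $\mathbf 1_{[0,t]}$, whose squared norm is $\lesssim D(t)/\ell(t)$. The Cauchy–Schwarz inequality and (20) give
$$|\partial_\eta\log D(t)|\le\Lambda\|\psi\|_\gamma\,\big(D(t)\ell(t)\big)^{-1/2}.$$
The product $D\ell$ decreases in $t$. Follow the segment from $\gamma$ to $\gamma'$ as long as $D$ stays within a factor $2$ of $D_\gamma$ on $[\frac12,b]$. For large $\Lambda_0$, the last inequality shows that the factor $2$ is never reached. On $[0,\frac12]$ we have $D\asymp1$ in any case.

(b) By Lemma 3(b), $D_{\gamma_b}(b')\gtrsim\ell(b)^2$. So (a) applies on a ball in $\mathcal A_{b'}$ about $\gamma_b$, of squared radius $c\ell(b)^3/\Lambda_0$. Let $\gamma$ lie in this ball and on the segment from $\gamma_b$ to $\gamma_{b'}$. By convexity, $P(\gamma)\le P(\gamma_b)$.

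Let $\hat\gamma\in\mathcal A_b$ be obtained from $\gamma$ by raising it to $\bar\gamma$ on $[b,b')$. Then $P'(\gamma_b)[\hat\gamma-\gamma_b]\ge0$. Moreover,
$$P'(\gamma_b)[\gamma-\hat\gamma]\ge-\frac12\int_b^{b'}(1-\theta)\bar\gamma\ge-C(b'-b)\ell(b).$$
Taylor's formula and (20) give $\|\psi_\gamma-\psi_{\gamma_b}\|^2_{\gamma_b}\le\Lambda(b'-b)\ell(b)$. For large $\Lambda_1$, this places $\gamma$ strictly inside the ball. Hence the whole segment lies in the ball, and the bound holds at $\gamma_{b'}$. ∎

## VII. Computing at $\infty$-RSB

Piecewise polynomials are stored with rational breakpoints and coefficients. In subsections A and B, *polynomial* means polynomial in the bit length of the input, including $T$ and $b$, and in the required number $n$ of digits. Constants that depend only on $\xi,h,T_0$ are built into the machine.

We use the norm (18) with rational weights that are correct up to constant factors, and denote it by $\|\cdot\|$. We identify $\gamma$ with $\psi_\gamma$. Then $\mathcal A_b$ becomes a closed convex subset of $\psi_{\bar\gamma}+\mathcal H_b$.

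### A. Evaluating the functional and its gradient

**Lemma 8.** *For piecewise polynomial $\gamma$ with $0\le\gamma\le\bar\gamma+1$, the value $P(\gamma)$ can be computed within $2^{-n}$ in polynomial time. If $\gamma\in\mathcal A_b$ with $b\le b_*$, the same holds for the values $D_j$, $j<J$, and for a piecewise polynomial approximation of the gradient $\nabla P(\gamma)\in\mathcal H_b$.*

*Proof.* We rescale the field, in the spirit of [4]. The function $\hat m(t,x)=m(t,\ell(t)x)$ satisfies
$$-2\ell^2\hat m_t=\hat m_{xx}+x\hat m_x+2\gamma\ell\,\hat m\hat m_x,\qquad\hat m(1,x)=\tanh x.\tag{25}$$
By (9), $|\partial_x^k\hat m|\le(Ck^2)^ke^{-3|x|/4}$ for $k\ge1$.

Given $\varepsilon=2^{-n'}$, truncate the Chebyshev series of $\hat m(t,\cdot)$ on $[-R,R]$ at degree $n_1$. Add a linear function so that the boundary values are $\pm1$, and call the result $\pi$. For suitable $R$ and $n_1$ polynomial in $n'$, the difference $\pi-\hat m$ is at most $\varepsilon$ in $C^2([-R,R])$. Also $\ell^2|\pi_t-\hat m_t|\le\varepsilon$.

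Solve (25) by the Galerkin method. The unknown is a polynomial of degree $n_1$ with boundary values $\pm1$. The test functions are the polynomials of degree at most $n_1$ that vanish at $\pm R$. Let $e$ be the Galerkin solution minus $\pi$, and test with $e$. The cubic term vanishes, and
$$\int xee_x=-\tfrac12\int e^2,\qquad\int e\,(\pi e)_x=\tfrac12\int\pi_xe^2.$$
Since $\gamma\ell$ and $\pi_x$ are bounded,
$$-\ell^2\frac d{dt}\|e\|_2^2\le C\|e\|_2^2+CR^3\varepsilon^2.$$
As $\int\ell^{-2}dt\lesssim\log(2+\beta)$, only $O(\log(2+\beta)+\log R)$ digits are lost. This loss does not depend on $n_1$.

In Legendre coordinates, the Galerkin system is a quadratic differential equation of polynomial dimension, and its solution is polynomially bounded. Split time into intervals of length $\lesssim\ell^2$ on which $\gamma$ is a polynomial, and rescale each to unit length. By the inequalities of Markov and Bernstein, the coefficients of the system are holomorphic and polynomially bounded within an inverse polynomial distance of each interval. Taylor's method with polynomially many steps therefore converges geometrically in its order. Errors are amplified by at most the exponential of a polynomial. A polynomial order and working precision, chosen after $n_1$, compensate for this.

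We recover $P$ from
$$\Phi(0,h)=|h|+\frac12\int_0^1\gamma+\int_{|h|}^\infty(1-m(0,x))\,dx.$$
The integral of $\theta\gamma$ becomes a sum of polynomial integrals after the substitution $t=\xi'(q)$.

Now let $\gamma\in\mathcal A_b$. For $|\eta|\le1$, the equation $\mathcal Lv_x=-\gamma\chi v_x-\eta m\chi$ and (24) give $|P''[\eta,\eta]|\le C(2+\beta)^C$, also at the points $\gamma+s\eta$ used next. The Lipschitz constant of $\Gamma$ obeys the same bound. By (3), values of $\Gamma$ are thus obtained from difference quotients of $P$, in the direction of indicators of exponentially short intervals. This gives the $D_j$.

Let $B$ be an interval within one cell, on which $\gamma$ is a polynomial of degree at most $d$, with $d\ge2$. Repeated use of (13), (9) and Markov's inequality for $\gamma$ gives
$$|\Gamma^{(k)}|\le\big(C(kd)^C/|B|\big)^k\qquad(k\ge1).$$
Interpolation on polynomially many subintervals of $B$ therefore approximates $\Gamma$ and $\Gamma'$ within $2^{-n}$. The same is true of $\theta$ on $[t_*,1]$.

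Finally, on $\mathcal H_b$,
$$P'[\eta]=\tfrac12\Gamma(0)\psi(0)+\tfrac12\int(\Gamma'-\theta')\psi,$$
and $\Gamma(0)=0$ if $t_*=0$. The form (18) is a weighted $L^2$ form plus a form in the $J$ cell means. So the gradient is obtained by dividing by the weights and solving a linear system of size $O(J)$. ∎

### B. Projecting onto order functions

Let $\Pi$ be the metric projection from $\psi_{\bar\gamma}+\mathcal H$ onto $\mathcal A_b$.

**Lemma 9.** *For piecewise polynomial $f$, a piecewise polynomial element of $\mathcal A_b$ within $2^{-n}$ of $\Pi f$ can be computed in polynomial time.*

*Proof.* Subdivide $[t_*,b]$ by nodes $t_0<\dots<t_k$, which include the cell boundaries and the breakpoints of $f$. After isolating the roots of $f''$ and changing $f$ by an exponentially small amount, we may assume that $f''$ has a strict sign on each piece.

We use as variables the $J$ constants $c$ in (18), restricted to a large box, and numbers
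$$0\le s_0\le a_0\le s_1\le\dots\le a_{k-1}\le s_k,\qquad s_i\le\bar\gamma(t_i-)\quad(i\ge1).$$
Here $s_0$ is the value of $\gamma$ on $(0,t_*)$ if $t_*>0$. On $(t_i,t_{i+1})$, we require $\gamma$ to be nondecreasing, with mean $a_i$ and with values in $[s_i,s_{i+1}]$. These variables range over an explicit polytope with nonempty interior. Every $\gamma\in\mathcal A_b$ arises in this way.

For fixed values of the variables, the minimization of $\|\psi-f\|^2$ separates into local problems. Each asks for the minimum of $\int(\psi-f-c)^2$ over concave $\psi$ on one piece, with given end values and slope bounds. The resulting total value is a convex function on the polytope, since it is a partial minimum of a jointly convex function.

Consider one local problem. Complete $\mu=-\psi''$ by atoms at the two ends, which take up the slack in the slope bounds. The mass and the barycenter of $\mu$ are then prescribed. If the mass is zero or the barycenter is an endpoint, $\psi$ is affine. Otherwise, Lagrange multipliers give a function $Y\ge0$ that vanishes on $\operatorname{supp}\mu$ and satisfies
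$$Y''=f+c-\psi,\qquad Y''''=f''+\mu\quad\text{in the interior}.$$

If $f''>0$, then $Y''$ is strictly convex, so $Y$ has at most two interior zeros. If $f''<0$, there is no gap between two interior support points. Indeed, on such a gap $Y''''<0$, and $Y=Y'=0$ at its ends, which would force $Y<0$.

In every case there are $u\le v$ such that the minimizer is affine on $[t_i,u]$ and on $[v,t_{i+1}]$. On $[u,v]$ it is affine or equal to $f+c$. The local problem is therefore semialgebraic in the four unknowns $u,v,\psi(u),\psi(v)$. With a fixed number of variables, such a problem is solved to any precision in time polynomial in the degrees and bit lengths [17].

We thus have a polynomial-time value oracle for a convex function on an explicit polytope. The ellipsoid method minimizes it to exponential precision in polynomial time. Precisely, we apply the reduction of weak optimization to weak membership for centered convex bodies [18, Section 4.3] to the truncated epigraph. An excess $\varepsilon$ in $\|\psi-f\|^2$ implies $\|\psi-\Pi f\|^2\le\varepsilon$.

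The resulting $\gamma$ is monotone and is piecewise constant or equal to $-f'$. Shrink the nonconstant pieces to rational intervals, and round the constants monotonically within their bounds. This stays in $\mathcal A_b$ and makes an exponentially small error. ∎

### C. The iteration

Repeated use of Lemmas 8 and 9 could multiply the number of pieces at every step. We prevent this by coarsening, an idea taken from adaptive wavelet methods [19]. This is where Section V is needed.

Let $n'$ be a working precision, and write $\psi_b=\psi_{\gamma_b}$. By Proposition 4, there is a piecewise polynomial $\psi^\circ$ with $\|\psi^\circ-\psi_b\|\le2^{-n'}$ and the following properties. Its degree is at most $d$. It has at most $S$ breakpoints. These are dyadic points of depth at most $k_0$ within their cells. The numbers $d,S,k_0$ are known and are polynomial in $n'+J$. The function $\psi^\circ$ itself is not known.

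Given $f$ and $\lambda>0$, start from the cells $I_j$, $j<J$, and bisect recursively. An interval $B\subset I_j$ of depth less than $k_0$ is bisected if
$$(w_j+w_{j-1})\min_{\deg p\le d}\int_B(f-p)^2>\lambda^2,\qquad w_{-1}:=0.$$
Let $\mathsf C$ be the $L^2$ projection onto polynomials of degree at most $d$ on the final intervals. It preserves cell means, so it is also orthogonal for $\|\cdot\|$.

At each depth, at most $S$ intervals contain a breakpoint of $\psi^\circ$. Among the others, at most $\|f-\psi^\circ\|^2/\lambda^2$ are bisected. So $\mathsf Cf$ has at most
$$J+k_0\big(S+\|f-\psi^\circ\|^2/\lambda^2\big)\tag{26}$$
pieces. The function $(1-\mathsf C)\psi^\circ$ is supported on at most $S$ final intervals, all of depth less than $k_0$. Hence
$$\|(1-\mathsf C)\psi^\circ\|\le\|(1-\mathsf C)(f-\psi^\circ)\|+\lambda\sqrt S.$$
By orthogonality and the triangle inequality in $\mathbb R^2$,
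$$\|\mathsf Cf-\psi^\circ\|\le\|f-\psi^\circ\|+\lambda\sqrt S.\tag{27}$$

Suppose that the Hessian on $\mathcal H_b$ lies between $1/A$ and $A$ throughout a ball in $\mathcal A_b$ centered at $\psi_b$, with $A\le\Lambda$. Lipschitz functions are dense in $\mathcal H_b$, so (20) does give operator bounds of this kind. The optimality of $\psi_b$ means that $\psi_b=\Pi(\psi_b-A^{-1}\nabla P(\psi_b))$. Hence, for $\psi$ in the ball,
$$\|\Pi(\psi-A^{-1}\nabla P(\psi))-\psi_b\|\le(1-A^{-2})\|\psi-\psi_b\|.$$

Given a bound $\|\psi-\psi_b\|\le e$, we perform the step
$$\psi^+=\Pi\,\mathsf C\,\Pi\big(\psi-A^{-1}\nabla P(\psi)\big),\qquad\lambda\asymp\frac e{A^2\sqrt S}.$$
Take the constant in $\lambda$ small. Keep $2^{-n'}$ and all numerical errors below $ce/A^2$. Then (27) gives
$$\|\psi^+-\psi_b\|\le\big(1-\tfrac12A^{-2}\big)e.\tag{28}$$
By (26), the coarsened function has $O(J+k_0A^4S)$ pieces, each of degree at most $d$. We round its coefficients to a fixed polynomial precision. Its bit length, and hence that of $\psi^+$, is then bounded by a polynomial *that does not depend on the number of previous steps*.

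It remains to reach a ball on which the Hessian bounds hold. We do so by increasing $b$. Let $\Lambda_2$ be a large constant multiple of $\Lambda_0+\Lambda_1$. We maintain a point $\psi\in\mathcal A_b$ with
$$\|\psi-\psi_b\|^2_{\gamma_b}\le\ell(b)^3/\Lambda_2.\tag{29}$$

For $b=\frac12$ we have $D\asymp1$ on $[0,b]$ for every $\gamma\in\mathcal G$. The Hessian bounds then hold on all of $\mathcal A_b$, which has bounded diameter. Starting from $\bar\gamma$, we reach (29) by (28).

Given (29), choose a dyadic $b'\le b_*$ with $b'-b\le\ell(b)^2/\Lambda_2^2$. Take the step comparable to this bound unless $b'=b_*$. By Lemmas 3(b) and 7, the norms attached to $\psi$, $\psi_b$ and $\psi_{b'}$ are equivalent on $\mathcal H_{b'}$, and
$$\|\psi-\psi_{b'}\|^2\lesssim\ell(b)^3/\Lambda_2.$$
Compute the weights at $\psi$ by Lemma 8 and (12). For large $\Lambda_2$, Lemma 7(a) and Proposition 6 give the Hessian bounds on the ball of this radius about $\psi_{b'}$. At most $\Lambda$ steps (28) restore (29) at $b'$.

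Since $\int\ell^{-2}dt\lesssim\log(2+\beta)$, we reach $b_*$ after $\Lambda$ stages. A further $\Lambda n$ steps give $\gamma$ with $\|\psi_\gamma-\psi_{\gamma^*}\|\le2^{-Cn}(2+\beta)^{-C}$, for any prescribed constant $C$. Throughout, $n'=O(n+J)$ suffices.

To pass from $\psi$ to $\gamma$, we use the elementary inequality
$$\|\psi'\|_{L^1(B)}\lesssim\delta\,\mathrm{TV}_B(\psi')+\delta^{-1}\min_c\|\psi-c\|_{L^1(B)},\qquad0<\delta\le|B|.\tag{30}$$
It follows by cutting the interval $B$ into pieces of length comparable to $\delta$. Since $\gamma-\gamma^*$ has variation at most $2\beta$, we obtain $\|\gamma-\gamma^*\|_{L^1}\le2^{-n}$. By (3), $P$ is $\frac12$-Lipschitz in $L^1$, so Lemma 8 yields $F(T)$. For $T>0$, the total time is polynomial in $n$, in $\log(2+\beta)$ and in the bit length of $T$.

### D. The limit $T\to0$

Let $0<T'\le T\le1$, and put $\hat\gamma=\min(\gamma^*_{T'},\beta)$. This function belongs to the class $\mathcal G$ at temperature $T$. By Lemma 1, it differs from $\gamma^*_{T'}$ by $O(T)$ in $L^1$. The terminal conditions at $T$ and $T'$ differ by $O(T)$. Therefore, at temperature $T$,
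$$P(\hat\gamma)\le P(\gamma_T^*)+CT.$$
Apply (19) and (12) along the segment from $\gamma^*_T$ to $\hat\gamma$, and use the optimality of $\gamma^*_T$. We get
$$\min_c\int_{I_j}(\psi_{\hat\gamma}-\psi_{\gamma^*_T}-c)^2\lesssim T\,2^{Cj}\qquad(j<J).$$
By (30) with $\delta=T^{1/4}|I_j|$, we have $\|\hat\gamma-\gamma^*_T\|_{L^1(I_j)}\lesssim T^{1/4}2^{Cj}$. By Lemma 1, all cells beyond $I_j$ together contribute $O(2^{-j/2})$. Choosing $2^j$ to be a small power of $1/T$ gives
$$\|\gamma^*_T-\gamma^*_{T'}\|_{L^1}\lesssim T^c.\tag{31}$$
So the limit $\gamma^*_0$ exists. By the $L^1$ continuity of the functional, its zero-temperature value is $F(0)$, so it is a minimizer.

*Proof of Theorem 1.* If $T<2^{-Cn}$ for a suitable constant $C$, replace $T$ by $2^{-Cn}$. By (31) and the bound $0\le F(T)-F(0)\le T\log2$, this changes both targets by at most $2^{-n-1}$. Now $\log(2+\beta)\lesssim n$, and subsection C applies. ∎

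*Proof of Theorem 2.* For $T>0$, this is Proposition 4 with $b=b_*$. For $T=0$, fix $j$ and $d$. Choose $T\to0$ along a sequence on which the cuts converge and $\gamma_T^*\to\gamma_0^*$ almost everywhere. On each limiting interval of positive length, the approximating polynomials are bounded, so they converge along a subsequence. The bound passes to the limit almost everywhere, and then at every interior point by right continuity. ∎

## VIII. Conclusion

For each fixed finite mixture with rational data, the Parisi formula can be evaluated in time polynomial in the number of digits, uniformly on bounded temperature ranges down to $T=0$. The singular endpoint discussed in [4] costs only a number of scales proportional to the number of digits. An unknown pattern of gaps costs only polynomially many pieces.

The result is a statement about complexity. The degree of the polynomial is large, we have not implemented the algorithm, and we do not certify the digits reported in [4]. We have not shown uniformity in $\xi$ or $h$. Lemma 5 allows gaps to accumulate if the mass between them decays fast enough, so it does not decide whether the number of gaps is always finite.
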